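# A Dichotomy for Estimating Asset Pricing Moments under Unknown State Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately a moment implied by an asset pricing model can be estimated from one path of length $T$ when the state dynamics are unknown. The state is an observed Markov chain on $[0,1]^d$. Its two-period density is positive, has Hölder smoothness $s$, and lies near a reference economy. The model is any analytic system of Euler equations whose linearization at that economy is an invertible equation of the second kind. For $s>d/4$ we construct a root-$T$ asymptotically normal estimator. For $s<d/4$ there are exactly two cases. If a small piece of advance news changes the moment at second order in some nearby economy, the minimax rate is $T^{-4s/(4s+d)}$, up to a logarithmic factor. Otherwise the rate $T^{-1/2+\delta}$ is attainable for every $\delta>0$, however large $d$ is. We apply this to the mean price-dividend ratio of a risky consumption claim under Epstein–Zin preferences, with risk aversion $\gamma\ne1$ and intertemporal elasticity $\psi\neq1$. It escapes the curse of dimensionality if and only if $\gamma=1/\psi$.

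**Keywords:** Euler equation, recursive utility, integral equation of the second kind, minimax rate, price-dividend ratio.

**JEL classification:** C13, C14, C58, G12.

## 1. Introduction

Asset pricing models are judged by a few numbers, such as the level of the price-dividend (P/D) ratio, its volatility and the equity premium. These numbers are usually computed under an assumed law of motion for the state. Cui, Hong and Li (2021) propose to let the data supply that law. They observe that the Euler equation for the P/D ratio is of the second kind, and they estimate its solution by two-stage spline regression. Their theory covers one linear equation. They leave open systems of equations, such as those of Epstein and Zin (1989).

Behind this program is a basic question: how much does a time series reveal about the predictions of a model whose dynamics are left unspecified? In particular, must the answer deteriorate when investors condition on many variables?

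We answer this question for analytic Euler systems with an invertible linearization. We assume an observed state in $[0,1]^d$ and a positive two-period density of smoothness $s$, and we measure risk over a neighborhood of a given economy. When $s>d/4$, every moment is estimable at the rate $T^{-1/2}$. When $s<d/4$, the answer is decided by a thought experiment. Let investors see a fair coin that is slightly informative about tomorrow's state, while the law of the state itself is unchanged. Call the model *curved* if the moment responds at second order in some nearby economy, and *flat* otherwise. We prove that

- in a curved model the minimax rate is $T^{-4s/(4s+d)}$, up to a logarithmic factor;
- in a flat model the rate $T^{-1/2+\delta}$ is attainable for every $\delta>0$, every $s>0$ and every $d$.

There is no intermediate case. For the mean P/D ratio of the consumption claim, power utility is flat. Every other Epstein–Zin preference with $\gamma,\psi\ne1$ is curved, provided growth is risky. Caring about the timing of information therefore has an exact statistical price.

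The explanation is that the Taylor expansion of a moment in the law of motion is a sum over forests, whose edges are transitions of the state. A chain of edges can be estimated from the observed path. A vertex with two outgoing edges requires two different futures of the same state, and a time series supplies only one. Nearby states must stand in for the second, which is where the dimension enters. We show that if the simplest branching term vanishes throughout a neighborhood, then the branching terms of all orders vanish.

Section 2 reviews related work. Section 3 gives the model, the estimators and the main results. Section 4 treats recursive utility, and Section 5 concludes. Proofs are in the Appendix.

## 2. Literature Review

Christensen (2017) obtains convergence rates for sieve estimators of Epstein–Zin continuation values when $\psi=1$. Chen, Favilukis and Ludvigson (2013) estimate recursive preferences by sieve minimum distance. For linear Bellman equations, Chen and Qi (2022) find minimax rates for the solution. Kallus and Uehara (2022) obtain root-$T$ inference on its averages when nuisance functions converge fast enough. Van der Laan, Bibaut and Kallus (2025) and Lu et al. (2026) develop inference in nonlinear dynamic programming models. Hu and Wager (2023) study the different obstacle posed by latent states. We know of no earlier minimax rate for the moments of a nonlinear Euler system below the root-$T$ threshold, and of no classification of such systems.

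The exponent $4s/(4s+d)$ is familiar from integral functionals of a density (Bickel and Ritov, 1988; Birgé and Massart, 1995). Our lower bound uses the random-sign priors of that literature. Our first estimator builds on the truncated higher-order corrections of Kerkyacharian and Picard (1996) and Robins et al. (2008), with sample splitting as in Koltchinskii and Li (2023). Here the functional is a nonlinear fixed point, so the corrections nest to arbitrary depth. Indexing derivatives by trees is classical in numerical analysis (Butcher, 1963).

Our second estimator blends fitted transitions with realized ones, as do the eligibility traces of Sutton (1988). It then extrapolates an analytic function, in the manner studied by Demanet and Townsend (2019). Its formal endpoint is the ex post rational price of Shiller (1981).

That recursive utility responds to the timing of information is due to Kreps and Porteus (1978), and Epstein, Farhi and Strzalecki (2014) measure the effect. Chen, Dou and Kogan (2024) measure how heavily a model relies on dynamics that are hard to detect. Our results connect these two themes.

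## 3. Methodology

### 3.1. Identification

We observe $X_1,\dots,X_T$ from a stationary Markov chain on $\mathcal X=[0,1]^d$. Let $p(x,y)$ be the density of $(X_t,X_{t+1})$. We call a positive probability density *stationary* if its two marginals agree, and we write $\pi$ for the common marginal. The model determines a function $v:\mathcal X\to\mathbb R^N$ through

$$\int \rho\big(x,y,v(x),v(y)\big)\,p(x,y)\,dy=0,\qquad x\in\mathcal X. \tag{1}$$

The moment of interest is

$$J(p)=\iint \tau\big(x,y,v(x),v(y)\big)\,p(x,y)\,dx\,dy. \tag{2}$$

The functions $\rho$, with values in $\mathbb R^N$, and $\tau$, with values in $\mathbb R$, are known. Write $\partial$ and $\partial'$ for derivatives in their third and fourth arguments.

**Assumption 3.1.** *For some open $\mathcal O\subset\mathbb C^N$, the functions $\rho$ and $\tau$ extend to $\mathcal X^2\times\mathcal O^2$. They are holomorphic in the last two arguments and locally Lipschitz in all arguments.*

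**Assumption 3.2.** *The reference density $p_0$ is stationary and belongs to the Hölder space $C^s(\mathcal X^2)$, $s>0$. At $p_0$, equation (1) has a continuous real solution $v_0$ with values in $\mathcal O$. Evaluate derivatives at $v_0$ and put*

$$D_0(x)=\int\partial\rho\;p_0(x,y)\,dy,\qquad B_0(x,y)=\partial'\rho\;p_0(x,y).$$

*Each matrix $D_0(x)$ is invertible, and the operator $\mathcal L_0\phi=D_0\phi+\int B_0(\cdot,y)\phi(y)\,dy$ is injective on continuous functions.*

By the Fredholm alternative, $\mathcal L_0$ is invertible. Lemma A.1 then gives a unique solution of (1) near $v_0$ for every bounded $p$ near $p_0$ in the supremum norm. This is the solution used in (2). Fix $L>\|p_0\|_{C^s}$ and a sufficiently small $\eta>0$, and define

$$\mathcal P=\{p\text{ stationary}:\ \|p\|_{C^s}\le L,\ \|p-p_0\|_\infty\le\eta\},\qquad \mathcal R_T=\inf_{\hat J}\sup_{p\in\mathcal P}E|\hat J-J(p)|.$$

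We now define the response to news. Let $u$ and $\xi$ be continuous functions on $\mathcal X$ with $\int\xi=0$. At each date investors see a fresh fair coin $\sigma=\pm1$. Given $(x,\sigma)$, the next state has density

$$\{p(x,y)+\epsilon\,\sigma u(x)\xi(y)\}/\pi(x).$$

The law of the state process does not depend on $\epsilon$, but the solution $v$ now depends on $(x,\sigma)$. Let $J_\epsilon$ be the resulting moment. For continuous $p$, Lemma A.1 gives a continuous function $\Omega_p(\cdot;\xi)$ such that

$$\frac{d^2J_\epsilon}{d\epsilon^2}\Big|_{\epsilon=0}=\int u(x)^2\,\Omega_p(x;\xi)\,dx. \tag{3}$$

**Definition.** The pair $(\rho,\tau)$ is *flat* near $p_0$ if $\Omega_p(\cdot;\xi)\equiv0$ for all such $\xi$ and all continuous stationary $p$ with $\|p-p_0\|_\infty<2\eta$. Otherwise it is *curved*.

### 3.2. Estimation

**A corrected series estimator.** If $s>d$, replace $s$ by $d$. Let $\Pi_j$ be the $L^2(\mathcal X^2)$ projection onto functions that are polynomials of degree less than $s$ in each coordinate on each dyadic cube of side $2^{-j}$. It acts on measures through its kernel. Put

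$$R=\lceil 32d/s\rceil,\qquad j_0=\Big\lfloor\frac{\log_2T}{32d}\Big\rfloor,\qquad j^*=\Big\lfloor\frac{4\log_2T}{4s+d}\Big\rfloor .$$

Cut the sample into consecutive blocks $0,\dots,R$ of nearly equal length. Let $\mathbb P_i$ be the empirical measure of the pairs $(X_t,X_{t+1})$ within block $i$. The pilot estimate is $\hat p=\Pi_{j_0}\mathbb P_0$. Set

$$\hat\delta_{i,j_0}=\Pi_{j_0}\mathbb P_i-\hat p,\qquad \hat\delta_{i,j}=(\Pi_j-\Pi_{j-1})\mathbb P_i\quad(j>j_0).$$

With $J^{(r)}$ denoting the $r$th derivative of $J$, define

$$\hat J_1=J(\hat p)+\sum_{r=1}^R\frac1{r!}\sum_{\substack{j_1,\dots,j_r\ge j_0\\ j_1+\dots+j_r\le j^*}}J^{(r)}(\hat p)\big[\hat\delta_{1,j_1},\dots,\hat\delta_{r,j_r}\big]. \tag{4}$$

**An extrapolation estimator.** Let $\{\varphi_i\}$ be the tensor-product linear B-splines on a uniform grid of mesh $\Delta$. Use the convention $T+1\equiv1$, and let a bar denote an average over $t$. Put

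$$\hat w(x,y)=\sum_{i,j}\varphi_i(x)\varphi_j(y)\,\frac{\overline{\varphi_i(X_t)\varphi_j(X_{t+1})}}{\overline{\varphi_i(X_t)}\;\overline{\varphi_j(X_t)}},\qquad W^z_{tt'}=\frac{1-z}{T}\,\hat w(X_t,X_{t'})+z\,1\{t'=t+1\}.$$

For $z$ near zero, solve

$$\sum_{t'}W^z_{tt'}\,\rho(X_t,X_{t'},v_t,v_{t'})=0,\qquad t=1,\dots,T. \tag{5}$$

Let $\hat J(z)=T^{-1}\sum_{t,t'}W^z_{tt'}\,\tau(X_t,X_{t'},v_t,v_{t'})$, and define

$$\hat J_2=\sum_{r=0}^{R'}\frac{\hat J^{(r)}(0)}{r!}. \tag{6}$$

The parameter $z$ is the weight on the realized future, so $z=1$ is perfect foresight along the sample. We never solve (5) at $z=1$, where a solution need not exist.

Both estimators use the solution near $v_0$ and are set to zero if they are undefined. Both are clipped to a fixed interval that contains the closure of $J(\mathcal P)$ in its interior.

### 3.3. Asymptotics

Assumptions 3.1 and 3.2 are in force throughout this subsection, and $T$ is sufficiently large. The first two results hold for every model.

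**Theorem 3.1 (Convergence rate).**

$$\sup_{p\in\mathcal P}E|\hat J_1-J(p)|\le C\big\{T^{-1/2}+(\log T)^R\,T^{-4s/(4s+d)}\big\}.$$

**Theorem 3.2 (Asymptotic normality).** *Let $s>d/4$. Give each block other than block 1 the length $\lfloor T/\log T\rfloor$, and give block 1 the remaining observations. For each $p\in\mathcal P$,*

$$\sqrt T\{\hat J_1-J(p)\}\xrightarrow{d}N(0,V_p).$$

*Here $V_p\geq0$ is the long-run variance of $\kappa_p(X_t,X_{t+1})$, where $\kappa_p$ is the bounded function with $J^{(1)}(p)[h]=\iint\kappa_ph$.*

The next two results separate the models.

**Theorem 3.3 (Curved models).** *If the model is curved and $s<d/4$, then $\mathcal R_T\ge c\,T^{-4s/(4s+d)}$ for some $c>0$.*

**Theorem 3.4 (Flat models).** *Suppose the model is flat. For every $\delta>0$ there are a mesh $\Delta$ and an order $R'=O(\log T)$ such that*

$$\sup_{p\in\mathcal P}E|\hat J_2-J(p)|\le C_\delta\,T^{-1/2+\delta}.$$

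Combining Theorems 3.1, 3.3 and 3.4 gives the main result.

**Corollary 3.5 (Dichotomy).** *Let $s<d/4$. If the model is curved, then $\mathcal R_T=T^{-4s/(4s+d)+o(1)}$. If it is flat, then $\mathcal R_T\le T^{-1/2+o(1)}$.*

**Remark.** Theorem 3.4 does not require the solution $v$ to be estimated accurately. It uses the fact that the data form a path, rather than a collection of unrelated transitions. Theorem 3.3 shows that in a curved model a path does not improve the exponent of Theorem 3.1.

## 4. Application to Recursive Utility

Let consumption growth be $G(X_{t+1})$, where $G$ is positive, Lipschitz and not constant. Let $\beta>0$ be the discount factor, $\gamma\ne1$ the risk aversion and $\psi\ne1$ the intertemporal elasticity of substitution. Put $\theta=(1-\gamma)/(1-1/\psi)$. The P/D ratio $f$ of the consumption claim solves

$$f(x)^\theta=\beta^\theta E\big[G(X_{t+1})^{1-\gamma}\{1+f(X_{t+1})\}^\theta\mid X_t=x\big]. \tag{7}$$

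Borovička and Stachurski (2020) characterize existence and uniqueness. Power utility is the case $\theta=1$, in which (7) is the linear equation of Cui, Hong and Li.

A claim whose dividend growth is $G_D(X_{t+1})$, with $G_D$ positive and Lipschitz, has a ratio $f_D$ that solves

$$f_D(x)=\beta^\theta E\Big[G^{-\gamma}G_D\Big\{\frac{1+f(X_{t+1})}{f(x)}\Big\}^{\theta-1}\{1+f_D(X_{t+1})\}\,\Big|\,X_t=x\Big]. \tag{8}$$

**Corollary 4.1.** *Let $p_0\in C^s$ be any stationary density at which (7) has a positive continuous solution.*

*(a) Equation (7) satisfies Assumptions 3.1 and 3.2. So does the system (7)–(8), if it has a positive continuous solution.*

*(b) The moment $Ef(X_t)$ is flat if $\gamma=1/\psi$ and curved if $\gamma\ne1/\psi$.*

*(c) The moment $Ef(X_t)^2$ is curved even when $\gamma=1/\psi$.*

For example, take a Lipschitz density and eight state variables. The mean P/D ratio can be learned at nearly $T^{-1/2}$ under power utility. Under any other preference covered by the corollary, the best exponent is $1/3$. By part (c), the second moment of the rational price, which enters excess volatility comparisons, has exponent $1/3$ under power utility too.

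## 5. Conclusion

For regular analytic Euler systems, one economic property decides whether an implied moment suffers from the curse of dimensionality: whether it responds to advance news. This property can be checked by differentiating the model twice.

The results have limits. The state is observed and bounded, its density is positive, and the preference parameters are known. The constants may be large when $d$ is large, and the tuning choices depend on the class $\mathcal P$. We have not removed the logarithm from Theorem 3.1 or the $\delta$ from Theorem 3.4, and we have not studied finite-sample performance.

## Appendix: Mathematical Proofs

Constants $c,C>0$ are uniform over $\mathcal P$. We take $\eta\le\frac14\min p_0$. Then the transition density $q=p/\pi$ is bounded above and away from zero. Doeblin's argument gives, for the $k$-step densities,

$$|q^k(y\mid x)-\pi(y)|\le Ce^{-ck}. \tag{9}$$

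### A.1. The forest expansion

An *extension* of the state space has three parts: a measurable space $\mathcal Y$, a measurable map $\omega\mapsto x(\omega)\in\mathcal X$, and a probability kernel $\mu_y$ concentrated on $\{x(\omega)=y\}$. Put $\mu=\int\mu_y\,dy$. A bounded function $p$ on $\mathcal X^2$ lifts to the kernel

$$P(\omega,d\omega')=p(x(\omega),x(\omega'))\,\mu(d\omega').$$

For a complex kernel $K$, let $\|K\|=\sup_\omega|K|(\omega,\mathcal Y)$. Consider the equation

$$\int\rho\big(x(\omega),x(\omega'),v(\omega),v(\omega')\big)(P+K)(\omega,d\omega')=0\quad\text{for all }\omega, \tag{10}$$

and put $J(p;K)=\iint\tau\,(P+K)(\omega,d\omega')\,\mu(d\omega)$. We use three extensions: $\mathcal X$ itself, the coin space $\mathcal X\times\{\pm1\}$, and the path space $\mathcal X^{\mathbb N}$. On $\mathcal X$, the choice $K=h(x,y)\,dy$ gives $J(p;K)=J(p+h)$.

A *forest* has edges labeled $1,\dots,r$ and no isolated vertices. Each component is a rooted tree, with edges $e=(e^-,e^+)$ pointing away from the root. A forest is determined by which of its $2r$ edge endpoints coincide. It *branches* if two edges have the same source. Otherwise it is a union of directed paths.

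**Lemma A.1.** *There is $c_0>0$ such that the following hold for small $\eta$ and every extension.*

*(a) For $p=p_0$ and $\|K\|<8\eta$, equation (10) has a unique solution within $c_0$ of $v_0\circ x$. The solution and $J(p_0;K)$ are holomorphic in $K$ and bounded by $C$.*

*(b) Let $p$ be real, with $\|p-p_0\|_\infty\le2\eta$. The derivatives of $K\mapsto J(p;K)$ at zero are*

$$J^{(r)}(p)[K_1,\dots,K_r]=\sum_F\int\kappa_F\big((x(\omega_a))_{a\in F}\big)\prod_{\text{roots }a}\mu(d\omega_a)\prod_{e=1}^rK_e(\omega_{e^-},d\omega_{e^+}), \tag{11}$$

*where the sum is over forests with $r$ edges. The functions $\kappa_F$ do not depend on the extension and are bounded by $C_r$. They are continuous if $p$ is continuous, and they can be chosen invariant under relabeling of the edges.*

**Proof.** On $\mathcal X$ we have $\mathcal L_0^{-1}=D_0^{-1}+\Gamma_0$, where $\Gamma_0$ is the integral operator with the continuous kernel

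$$\Gamma_0(\cdot,y)=-\mathcal L_0^{-1}[B_0(\cdot,y)]\,D_0(y)^{-1}.$$

On an extension, the linearization of (10) at $K=0$ is $\mathcal L\phi=D_0\phi+\int B_0\phi\,d\mu$. Direct multiplication shows that its inverse is

$$\phi\mapsto D_0^{-1}\phi+\int\Gamma_0\,\phi\,d\mu. \tag{12}$$

Let $\mathcal F(v)$ be the left side of (10), and let $M=2\sup|D_0^{-1}|+4\sup|\Gamma_0|$. Consider the conditions

$$\|\mathcal L^{-1}\|\le M,\qquad \sup_{\|v-v_0\|\le c_0}\|\mathcal F'(v)-\mathcal L\|\le\frac1{2M},\qquad\|\mathcal F(v_0)\|\le\frac{c_0}{4M}. \tag{13}$$

The left sides of the last two are at most $C(c_0+\eta)$ and $C\eta$. For later use, choose $C$ so that these bounds also hold when $\mu$ has total mass up to 2, apart from errors of integration at $(p_0,v_0)$. Choose $c_0$, and then $\eta$, so that the bounds are at most half of what (13) requires.

Under (13), the map $v\mapsto v-\mathcal L^{-1}\mathcal F(v)$ is a $\frac12$-contraction of the ball. Its fixed point $v^*$ is holomorphic in $K$, and

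$$\|v-v^*\|\le2M\|\mathcal F(v)\|\quad\text{for all $v$ in the ball}. \tag{14}$$

This proves (a). The linearization at the density $p$ in (b) is a small perturbation of $\mathcal L$. Its inverse again has the form (12), with bounded coefficients that are continuous if $p$ is.

For $I\subset\{1,\dots,r\}$, let $v_I$ be the derivative of the solution in the directions $K_e$, $e\in I$. We claim that $v_I(\omega)$ is a finite sum of integrals of the form (11), with edge set $I$ and with one root, possibly isolated, pinned at $\omega$.

Differentiating (10) expresses the linearization applied to $v_I$ as a finite sum of terms. Each term is a bounded function of $(x(\omega),x(\omega'))$ times a product of lower derivatives $v_{I'}(\omega)$ and $v_{I''}(\omega')$ with disjoint index sets. It is integrated against $P(\omega,d\omega')$ or against one $K_e(\omega,d\omega')$. Each operation preserves the claimed form:

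- multiplying at a common point merges pinned roots;
- integrating against $K_e$ adds the edge $e$ from $\omega$ to $\omega'$;
- integrating against $P$, or against the kernel in (12), makes $\omega'$ a free root and contributes a bounded factor.

Isolated free roots are integrated out. The claim follows by induction. The same operations, followed by integration over $\omega$, give (11). Finally, average the representation over permutations of the labels. ∎

On the coin space, take $K=\sigma u(x)\xi(y)\mu(d\omega')$. The coins at distinct vertices are independent. Hence only the two-edge forest $\vee$ whose edges share a source contributes to the second derivative. This proves (3), with

$$\Omega_p(x;\xi)=\iint\kappa_\vee(x,y,y')\,\xi(y)\,\xi(y')\,dy\,dy'. \tag{15}$$

The kernel $\kappa_\vee$ is symmetric in $(y,y')$.

### A.2. The corrected series estimator

**Lemma A.2.** *Let $\mathbb P_1,\dots,\mathbb P_m$ be independent empirical measures, each of at least $n$ consecutive pairs from a chain with $p\in\mathcal P$. Let $\varepsilon_e$ be the image of $\mathbb P_e-p$ under $\Pi_{j_e}$ or $\Pi_{j_e}-\Pi_{j_e-1}$. For every forest with $m$ edges and every bounded deterministic $\kappa$,*

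$$E\Big|\int\kappa\prod_e\varepsilon_e(x_{e^-},x_{e^+})\prod_adx_a\Big|^2\le C_m\|\kappa\|_\infty^2\,n^{-m}\,2^{d(\sum_ej_e-\max_ej_e)}.$$

**Proof.** By (9), $\operatorname{Var}(\mathbb P_e\phi)\le Cn^{-1}\|\phi\|_2^2$. The projection $\Pi_j$ is the tensor product of two projections on $\mathcal X$, whose kernel $k_j$ satisfies $\|k_j(x,\cdot)\|_2^2\le C2^{dj}$. Therefore

$$E\Big|\iint\varepsilon_e\phi\Big|^2\le\frac Cn\|\phi\|_2^2,\qquad \sup_xE\Big|\int\varepsilon_e(x,y)\phi(y)\,dy\Big|^2\le\frac{C2^{dj_e}}n\|\phi\|_2^2. \tag{16}$$

The second bound also holds with the two arguments exchanged.

Consider a forest integral in which each component has at most one pinned vertex. We claim that its second moment is at most $C\|\kappa\|_\infty^2\prod_e(2^{dj_e}/n)$, uniformly in the pinned values. By Jensen's inequality, we may pin a vertex in every component that has none. Take an edge $e$ at a pinned vertex $x$, and let $y$ be its other endpoint. The integral equals $\int\varepsilon_e(x,y)\phi(y)\,dy$, up to the order of the arguments. Here $\phi(y)$ is the integral with $e$ removed and $y$ pinned. It is independent of $\varepsilon_e$. Since the graph has no cycles, each of its components still has at most one pinned vertex. The second bound in (16) and induction prove the claim.

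Now apply the first bound in (16), conditionally, to an edge with the largest $j_e$. Apply the claim to the remaining edges, with both endpoints of that edge pinned. ∎

**Proof of Theorem 3.1.** Since $q(y\mid x)/\pi(y)\le C$, the joint law of the blocks is at most $C^R$ times the product of their marginal laws. We may therefore treat the blocks as independent.

The range of $\Pi_{j_0}$ has dimension $O(2^{2dj_0})$, and on it $\|\cdot\|_\infty^2\le C2^{2dj_0}\|\cdot\|_2^2$. Thus

$$E\|\hat p-\Pi_{j_0}p\|_\infty^2\le C2^{4dj_0}/T\le CT^{-7/8}.$$

With probability $1-O(T^{-5/8})$, this norm is at most $T^{-1/8}\le2^{-sj_0}$. Because of clipping, the complementary event contributes $O(T^{-5/8})$ to the risk. Condition on a pilot in the good event.

Let $\delta_j$ be the conditional mean of $\hat\delta_{i,j}$. Then $p-\hat p=\sum_{j\ge j_0}\delta_j$ and $\|\delta_j\|_\infty\le C2^{-sj}$. The Taylor remainder after order $R$ is $O(2^{-sj_0(R+1)})=O(T^{-1})$. The terms omitted from (4) contribute at most

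$$C\sum_{r\le R}\ \sum_{j_1+\dots+j_r>j^*}2^{-s(j_1+\dots+j_r)}\le C(\log T)^R\,T^{-4s/(4s+d)}.$$

This bounds the bias.

The stochastic part of the term $r=1$ telescopes to $(\mathbb P_1-p)(\Pi_{j^*}\kappa_{\hat p})$, whose variance is $O(1/T)$.

For $r\ge2$, write each $\hat\delta$ as its mean plus noise, expand, and use (11). Consider a term with $m\ge1$ noise edges, and absorb the other edges into the kernel. If $m=1$, at least one edge is absorbed, and Lemma A.2 gives a second moment of order $T^{-1}2^{-2sj_0}$.

Suppose $m\ge2$. The noise indices satisfy $\sum j_e-\max j_e\le j^*(m-1)/m$. With $\alpha=d/(4s+d)<1$, the second moment is at most

$$CT^{-m+4\alpha(m-1)/m}\le CT^{-2+2\alpha}=CT^{-8s/(4s+d)}.$$

The inequality holds because $2\alpha(m-2)/m\le m-2$. There are $O((\log T)^R)$ terms, so Minkowski's inequality completes the proof. ∎

**Proof of Theorem 3.2.** The new block lengths change the preceding bounds only by powers of $\log T$. Since $s>d/4$, under independent blocks

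$$\hat J_1-J(p)=(\mathbb P_1-p)(\Pi_{j^*}\kappa_{\hat p})+o_P(T^{-1/2}).$$

The bound on $J^{(2)}$ gives $\|\kappa_{\hat p}-\kappa_p\|_1\le C\|\hat p-p\|_\infty$. These kernels are bounded, so $\|\Pi_{j^*}\kappa_{\hat p}-\kappa_p\|_2\to0$ in probability. The variance bound for $\mathbb P_1$ then yields

$$\hat J_1-J(p)=(\mathbb P_1-p)\kappa_p+o_P(T^{-1/2}).$$

This expansion transfers to the true law, whose density relative to the independent law is bounded. The central limit theorem for bounded functions of a uniformly ergodic chain, applied to the chain of pairs, finishes the proof. ∎

### A.3. Curved models

**Proof of Theorem 3.3.**

*Step 1: a curved point in the class.* By assumption, the quantity (3) is nonzero for some $u$, $\xi$ and continuous stationary $p$. By Lemma A.1 it is continuous in $(p,\xi)$ and analytic in $p$.

We may therefore take $\xi$ and $p$ smooth. To keep a smooth approximation $p'$ stationary, normalize it and subtract the function $x\mapsto\int\{p'(x,y)-p'(y,x)\}\,dy$.

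Along the segment $p_0+t(p-p_0)$, the quantity (3) is analytic in $t$ and nonzero at $t=1$. It is thus nonzero for arbitrarily small $t>0$. We obtain a stationary $p_1$ with $\|p_1\|_{C^s}<L$ and $\|p_1-p_0\|_\infty<\eta$. We also obtain a cube on which $\Omega_{p_1}(\cdot;\xi)$ has one sign and is bounded away from zero.

*Step 2: alternatives.* Divide that cube into $k\asymp\ell^{-d}$ cells $Q_i$ of side $\ell\asymp T^{-2/(4s+d)}$. Let $\phi_i$ be rescaled copies of a fixed nonzero smooth function with integral zero, supported inside $Q_i$. For independent fair signs $\sigma_i$, put

$$u_\sigma=a\sum_i\sigma_i\phi_i,\qquad a=c_1\ell^s,\qquad p_\sigma(x,y)=p_1(x,y)+u_\sigma(x)\xi(y).$$

The marginals are unchanged, and $p_\sigma\in\mathcal P$ when $c_1$ is small.

Expand $J(p_\sigma)-J(p_1)$ to second order by (11). The remainder is $O(a^3)$. The linear term is $\sum_i\sigma_ib_i$ with $|b_i|\le Ca/k$, so its $L^2$ norm under the prior is $O(ak^{-1/2})$. This is $o(a^2)$ because $s<d/2$.

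The nonbranching quadratic terms have the form $\sum_{i,j}\sigma_i\sigma_jb_{ij}$ with $|b_{ij}|\le Ca^2/k^2$. Their $L^2$ norm is $O(a^2/k)$. The branching term is $\frac12\int u_\sigma^2\,\Omega_{p_1}$, whose absolute value is at least $ca^2$. Hence, with prior probability tending to one,

$$|J(p_\sigma)-J(p_1)|\ge c_2a^2. \tag{17}$$

*Step 3: indistinguishability.* Let $\bar P$ be the mixture law of the path, and let $P_1$ be its law under $p_1$. The initial distributions agree. A transition from $Q_i$ has likelihood ratio $1+\sigma_iw$, where $w$ is observed and $|w|\le Ca$. So the signs remain independent under the posterior.

Let $m_{i,t}$ be the posterior mean of $\sigma_i$ given $X_1,\dots,X_t$. Under $\bar P$ it is a martingale started at zero. It moves at date $t$ only if $X_{t-1}\in Q_i$, and then from $m$ to $(m+w)/(1+mw)$, a change of at most $Ca$. Thus $Em_{i,t}^2\le Ca^2T/k$. Also,

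$$m_{i,t}^2\le2m_{i,t-1}^2+Ca^2\,1\{X_{t-1}\in Q_i\},$$

and $X_t$ has a bounded density given the past. It follows that

$$E\big[m_{i,t}^2\,1\{X_t\in Q_i\}\big]\le Ca^2T/k^2.$$

When $X_t\in Q_i$, the predictive likelihood ratio of the next transition is $1+m_{i,t}w$. Bound each conditional Kullback–Leibler divergence by the chi-square divergence and use the chain rule:

$$KL(\bar P\,\|\,P_1)\le Ca^2\sum_t\sum_iE\big[m_{i,t}^2\,1\{X_t\in Q_i\}\big]\le C\frac{a^4T^2}k\le Cc_1^4.$$

For small $c_1$, Pinsker's inequality makes the total variation distance at most $1/2$.

Given an estimator, let $A=\{|\hat J-J(p_1)|\ge c_2a^2/2\}$. Either $P_1(A)\ge1/8$ or $\bar P(A^c)\ge3/8$. By (17), the maximum risk in either case is at least $ca^2\asymp T^{-4s/(4s+d)}$. ∎

### A.4. Flat models

**Lemma A.3.** *Suppose the model is flat. Let $\tilde p$ be continuous and stationary, with $\|\tilde p-p_0\|_\infty<2\eta$. On any extension, let $K$ be a kernel of finite norm such that*

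$$K(\omega,\mathcal Y)=0\ \text{ for all }\omega,\qquad\int\mu(d\omega)K(\omega,\cdot)=0. \tag{18}$$

*Then every branching forest contributes zero to $J^{(r)}(\tilde p)[K,\dots,K]$.*

**Proof.** Fix a branching forest $F$. After relabeling, its edges 1 and 2 share a source.

Take functions $h_e(x,y)=u_e(x)\xi_e(y)$, $e=1,\dots,r$, where all $u_e$ and $\xi_e$ are continuous with integral zero. On the coin space, let $K_e$ be the lift of $h_e$, multiplied by the coin at the source when $e=1,2$.

For small real $t_3,\dots,t_r$, the density $\tilde p+\sum_{e\ge3}t_eh_e$ is stationary and lies in the ball where the model is flat. By (15) and polarization, the second derivative of $J$ there in the directions $K_1,K_2$ is zero. Differentiate in $t_3,\dots,t_r$ at zero and apply (11). Averaging over the coins leaves

$$\sum_{F':\ \text{edges 1, 2 share a source}}\ \int\kappa_{F'}\prod_eh_e(x_{e^-},x_{e^+})\prod_adx_a=0. \tag{19}$$

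We now choose the $h_e$ to isolate $F$. Pick an interior point $y_a$ for each vertex $a$ of $F$, and an interior point $y'_\iota$ for each of the $2r$ edge endpoints $\iota$, all distinct. Let $\chi_y$ be a fixed smooth probability bump, rescaled to radius $\epsilon$ and centered at $y$. If endpoint $\iota$ belongs to vertex $a$, let the corresponding factor $u_e$ or $\xi_e$ be $\chi_{y_a}-\chi_{y'_\iota}$.

For small $\epsilon$, bumps with distinct centers have disjoint supports. Suppose a vertex of $F'$ joins $m\ge2$ endpoints. The product of their factors is zero unless all of them belong to one vertex $a$ of $F$. In that case it equals $\chi_{y_a}^m$, whose integral is a positive constant times $\epsilon^{-d(m-1)}$.

So $F'$ contributes only if its partition of the endpoints refines that of $F$. Its contribution is then $O(\epsilon^{-d(2r-|F'|)})$, where $|F'|$ is its number of vertices. Every such $F'\ne F$ has more vertices than $F$.

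Multiply (19) by $\epsilon^{d(2r-|F|)}$ and let $\epsilon\to0$. Since $\kappa_F$ is continuous, we obtain

$$\prod_{a:\ \deg a=1}(I-E_a)\,\kappa_F=0\quad\text{at }(y_a)_a,$$

where $E_a$ replaces the variable at $a$ by the corresponding $y'_\iota$. By continuity, this identity holds for all $(y_a)$, with the points $y'_\iota$ fixed.

Expanding the product writes $\kappa_F$ as a finite sum of bounded functions, each independent of the variable at some vertex of degree one. Such a vertex is a leaf or a root with one outgoing edge. In the first case the integral in (11) vanishes by the first condition in (18). In the second case it vanishes by the second condition. ∎

**Proof of Theorem 3.4.** Let $\tilde w$ be the population version of $\hat w$, and put $\tilde p(x,y)=\pi(x)\pi(y)\tilde w(x,y)$. The B-splines are nonnegative and sum to one. Hence $\tilde p$ is continuous, with both marginals equal to $\pi$. Moreover, $\tilde w$ is a local average of $p/(\pi\otimes\pi)$, so

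$$\|\tilde p-p\|_\infty\le C_1\Delta^{s\wedge1}.$$

Put $z_1=\eta/(C_1\Delta^{s\wedge1})$, and take $\Delta$ so small that $z_1\ge2$. By Lemma A.1, the function

$$H(z)=J\big(\tilde p+z(p-\tilde p)\big)$$

is holomorphic and bounded by $C$ for $|z|\le z_1$. Also $H(1)=J(p)$.

*Step 1: foresight does not change the moment.* Let $\mathcal Y=\mathcal X^{\mathbb N}$ with $x(\omega)=\omega_0$. Let $\mu_y$ be the law of the true chain started at $y$, and let $S$ be the shift. With $\tilde P$ the lift of $\tilde p$, define

$$K(\omega,\cdot)=\pi(\omega_0)\,\delta_{S\omega}-\tilde P(\omega,\cdot).$$

Since $\|K\|\le2\sup\pi$, there is $z_0\in(0,1/2]$, independent of $\Delta$, such that the solution $v_z$ and the moment $J(\tilde p;zK)$ are holomorphic for $|z|\le2z_0$. By the Markov property,

$$\int\mu_x(d\omega)K(\omega,d\omega')=(p-\tilde p)(x,\omega'_0)\,\mu(d\omega'). \tag{20}$$

Both $K$ and the kernel $(p-\tilde p)(x,y)\,dy$ on $\mathcal X$ satisfy (18). By Lemma A.3, only unions of directed paths contribute to their Taylor coefficients. Applying (20) successively from each root shows that such a forest has the same integral for both kernels. Therefore

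$$J(\tilde p;zK)=H(z),\qquad|z|\le z_0. \tag{21}$$

*Step 2: concentration.* Suppose $\omega$ and $\omega'$ have the same first two coordinates, and subtract their equations (10). The coefficient of $v_z(\omega)-v_z(\omega')$ is within $1/(2M)$ of $D_0(\omega_0)$, as in (13). Hence

$$|v_z(\omega)-v_z(\omega')|\le C|z|\,|v_z(S\omega)-v_z(S\omega')|.$$

Reduce $z_0$, independently of $\Delta$, so that $Cz_0\le1/2$. Changing a path after its first $m$ coordinates then changes $v_z$ by at most $C2^{-m}$. Up to an error $O(1/T)$, the function $v_z$ depends on only $m=O(\log T)$ coordinates.

Let $g$ be a bounded function of $m$ consecutive states. By (9), the Doob martingale of $\sum_tg(X_t,\dots,X_{t+m-1})$ has increments bounded by $Cm\|g\|_\infty$. Put

$$\epsilon_T=(\log T)^{3/2}T^{-1/2}.$$

By Azuma's inequality, for any fixed $A$ the sample mean of $g$ is within $C_A\|g\|_\infty\epsilon_T$ of its expectation, with probability at least $1-T^{-A}$.

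Let $\omega^t$ be the periodic extension of the sample, started at date $t$. Wrapping around changes only $m$ summands. A union bound over a net of polynomial size extends the concentration bound to bounded families that are Lipschitz in a parameter from a bounded Euclidean set. Apply it to

$$\omega\mapsto\rho\big(x,\omega_0,b,v_z(\omega)\big)\,\tilde w(x,\omega_0),\qquad x\in\mathcal X,\quad |b-v_0(x)|\le c_0,\quad|z|\le z_0, \tag{22}$$

and to the same family with $\tau$ in place of $\rho$. Lipschitz continuity in $z$ follows from Cauchy's estimate. Apply the bound also to the finitely many averages that define $\hat w$.

With probability $1-O(1/T)$, all these averages over the paths $\omega^t$ are within $O(\epsilon_T)$ of their means, and $\|\hat w-\tilde w\|_\infty=O(\epsilon_T)$. From here on, the $O(\cdot)$ constants may depend on $\Delta$.

*Step 3: stability of the sample equation.* Let $\hat\mu$ give mass $1/\{T\pi(X_t)\}$ to date $t$. With probability $1-O(1/T)$, integrals against $\hat\mu$ are within $o(1)$ of Lebesgue integrals, uniformly over any fixed compact family of continuous functions. In particular, $\hat\mu$ has mass at most 2.

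Multiply row $t$ of (5) by $\pi(X_t)$. Reducing $z_0$ once more if needed, the resulting kernel is within $8\eta$ of $p_0(X_t,X_{t'})\hat\mu(dt')$.

On functions of the date, consider

$$\hat{\mathcal L}\phi=D_0\phi+\int B_0\phi\,d\hat\mu,\qquad\hat{\mathcal N}\phi=D_0^{-1}\phi+\int\Gamma_0\phi\,d\hat\mu.$$

Since $\mathcal L_0(D_0^{-1}+\Gamma_0)=I$, the operator $\hat{\mathcal L}\hat{\mathcal N}-I$ has the kernel

$$\int B_0(x,y')\,\Gamma_0(y',y)\,\{\hat\mu(dy')-dy'\}$$

with respect to $\hat\mu$. This kernel is uniformly $o(1)$. The space is finite dimensional, so $\hat{\mathcal L}$ is invertible, and $\|\hat{\mathcal L}^{-1}\|\le M$.

The other two conditions in (13) acquire only $o(1)$ errors of integration, and they were arranged with room to spare. Hence (5) has a unique solution near $v_0$. It is holomorphic for $|z|\le z_0$, and (14) applies.

Insert the trial values $v_t=v_z(\omega^t)$ into (5). The shift term is exactly that of the population equation, since $S\omega^t=\omega^{t+1}$. The other term differs from its population value by $O(\epsilon_T)$, by the bound for (22). By (14), the sample solution is within $O(\epsilon_T)$ of the trial values.

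Use the bound for (22) with $\tau$. It shows that $\hat J(z)$ is within $O(\epsilon_T)$ of the average over $t$ of $g_z(\omega^t)$, where

$$g_z(\omega)=\frac1{\pi(\omega_0)}\int\tau\big(\omega_0,\omega_0',v_z(\omega),v_z(\omega')\big)\,(\tilde P+zK)(\omega,d\omega').$$

The stationary mean of $g_z$ is $J(\tilde p;zK)$, and Step 2 applies to the family $g_z$. Together with (21), this gives

$$\sup_{|z|\le z_0}|\hat J(z)-H(z)|=O(\epsilon_T)\quad\text{with probability }1-O(1/T).$$

*Step 4: extrapolation.* Apply Cauchy's estimates to $\hat J-H$ on $|z|=z_0$ and to $H$ on $|z|=z_1$. On the preceding event,

$$|\hat J_2-H(1)|=O\big(\epsilon_Tz_0^{-R'}+z_1^{-R'}\big).$$

Choose $R'=\lceil\log T/(2\log z_1)\rceil$. The bound becomes

$$O\Big((\log T)^{3/2}\,T^{-\frac12+\frac{\log(1/z_0)}{2\log z_1}}\Big).$$

As $\Delta\to0$, we have $z_1\to\infty$ while $z_0$ stays fixed. Choose $\Delta$ so that $\log(1/z_0)/(2\log z_1)<\delta$. By clipping, the exceptional event contributes $O(1/T)$ to the risk. ∎

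### A.5. Recursive utility

**Proof of Corollary 4.1.** Put $v=f^\theta$ and

$$\Phi(v)=(1+v^{1/\theta})^\theta,\qquad\mathcal A\phi(x)=\beta^\theta\int G(y)^{1-\gamma}\phi(y)\,q(y\mid x)\,dy.$$

Then (7) is (1) with $\rho=\beta^\theta G(y)^{1-\gamma}\Phi(v(y))-v(x)$. Assumption 3.1 holds in a complex neighborhood of the range of $v_0$.

(a) The linearization is $-\pi(I-\mathcal B)$, where $\mathcal B\phi=\mathcal A(\Phi'(v)\phi)$. Since $\Phi'(v)=(1+1/f)^{\theta-1}>0$, the operator $\mathcal B$ is positive. Moreover,

$$\mathcal Bv=\mathcal A\Big(\frac f{1+f}\,\Phi(v)\Big)\le\frac{\max f}{1+\max f}\,v.$$

The function $v$ is bounded away from zero, so $\mathcal B$ has spectral radius less than one. Thus $(I-\mathcal B)^{-1}$ exists and is positive, which verifies Assumption 3.2.

For the system (7)–(8), the linearization is block triangular. Its second diagonal block is $-\pi(I-\mathcal A_D)$, where $\mathcal A_D$ is positive and $\mathcal A_Df_D=f_D-\mathcal A_D1\le(1-c)f_D$. The same argument applies.

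(b) Differentiate the coin economy in $\epsilon$ at zero. The coin average of the first derivative of $v$ is annihilated by $I-\mathcal B$, so it is zero. The first derivative is therefore $\sigma g(x)$, where

$$g(x)=\frac{u(x)}{\pi(x)}\,\beta^\theta\int G^{1-\gamma}\Phi(v)\,\xi\,dy.$$

The coin average of the second derivative is $v_2=(I-\mathcal B)^{-1}\mathcal A(\Phi''(v)g^2)$. For a moment $E\tau(v(X_t))$, the quantity (3) thus equals

$$E\big[\tau'(v)\,v_2+\tau''(v)\,g^2\big]. \tag{23}$$

Take $\tau(v)=v^{1/\theta}$. If $\theta=1$, then $\Phi''=\tau''=0$ in every economy, and the model is flat.

Suppose $\theta\ne1$. Then

$$\Phi''(v)=\frac{1-\theta}\theta\,(1+1/f)^{\theta-2}f^{-1-\theta},$$

while $\tau'$ has the sign of $\theta$ and $\tau''$ has the sign of $1-\theta$. Both terms in (23) therefore have the sign of $1-\theta$. Their sum is nonzero whenever $g\not\equiv0$.

If $g\equiv0$ for every $u$ and $\xi$, then $G^{1-\gamma}(1+f)^\theta$ is constant. Equation (7) makes $f$ constant. Since $\gamma\ne1$, this makes $G$ constant, contrary to assumption. So the model is curved.

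(c) With $\theta=1$ and $\tau(v)=v^2$, expression (23) equals $2Eg^2$. By the preceding paragraph, this is positive for some $u$ and $\xi$. ∎
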